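# Convergence of Adam with Fixed Momentum Parameters under Symmetric Gradient Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adam is usually run with fixed momentum parameters and a fixed batch size, a regime in which it can fail even on convex problems. Existing nonconvex guarantees send $\beta_2$ to one, grow the batch, change the algorithm, or stop at an error floor when the noise persists. Symmetric noise is known to restore convergence on simple quadratic problems, but the general case has remained open. We prove that under coordinatewise symmetric noise whose law is Lipschitz in the iterate, unmodified Adam converges for every fixed $0\le\beta_1<\sqrt{\beta_2}<1$ with batch size one. On nonconvex $(L_0,L_1)$-smooth functions it finds an $\epsilon$-stationary point in $O(\epsilon^{-4})$ iterations, and with decreasing steps its gradients tend to zero almost surely. The noise needs only a moment of some positive order. Conversely, every asymmetric noise law with such a moment makes Adam diverge on a convex function, for all but a discrete set of stability constants. Symmetric noise with a discontinuous law can also make it diverge. The proof extends an estimate for truncated random variables from the analysis of distributed gradient clipping.

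## 1 Introduction

Adam [1] is the standard optimizer for large neural networks. Practitioners tune and decay its step size, but keep its momentum parameters at values such as $(\beta_1,\beta_2)=(0.9,0.999)$.

Theory has had difficulty supporting this practice. For every $\beta_1<\sqrt{\beta_2}$, Reddi et al. [2] constructed a stochastic convex problem on which Adam does not converge. Each stochastic gradient also enters the denominator that scales it, which creates a bias that small steps do not remove. Most analyses make this bias small by taking $\beta_2\to1$ or using large batches. Dereich et al. [3] showed that, on a class of simple quadratic problems, Adam reaches the minimizer exactly when the data are symmetrically distributed. This raises the following question:

**Does symmetric noise make Adam converge on general nonconvex problems, with any fixed momentum parameters and batch size one?**

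We show that it does when the noise law is Lipschitz in the iterate, and that neither symmetry nor regularity of the law can be dropped. Our starting point is the work of Liu, Zhuang, Lei and Liao [4] on distributed gradient clipping. They face a similar dependence, between a gradient and the event that it is clipped. They observe that under symmetric unimodal noise, truncation multiplies the mean by a positive diagonal matrix. We treat Adam's denominator as a soft truncation of each past gradient. The new difficulty is that, with momentum, the truncation level depends on the future of the trajectory.

**Table 1.** Guarantees for unmodified Adam. Only the dependence on $\epsilon$ is shown.

| Work | $\beta_2$ | Batch | Objective | Noise | Guarantee |
|---|---|---|---|---|---|
| [5] ($\beta_1=0$) | fixed, near 1 | $\epsilon^{-2}$ | nonconvex | finite variance | $O(\epsilon^{-4})$ samples |
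| [6–8] | tends to 1 | 1 | nonconvex | finite variance or stronger | $\tilde O(\epsilon^{-4})$ samples |
| [9, 10] | fixed, near 1 | 1 | nonconvex | finite sum | error floor, unless noise vanishes at stationary points |
| [3] | fixed | fixed | simple quadratic | symmetric | convergence |
| Corollary 1 | any fixed $\beta_2>\beta_1^2$ | 1 | nonconvex | symmetric, any moment, Lipschitz law | $O(\epsilon^{-4})$ samples; a.s. convergence |
| Corollary 2 | any fixed $\beta_2>\beta_1^2$ | $\epsilon^{-1}$ | nonconvex | third moment, mean-square smooth | $O(\epsilon^{-4})$ samples |

Our contributions are as follows.

- We prove convergence under symmetric noise throughout the parameter range of the counterexamples in [2]. The bound allows Cauchy noise and remains valid when Adam's stability constant is zero.
- We quantify the effect of asymmetry. For skewed noise with a bounded standardized third moment, batch size $O(\epsilon^{-1})$ suffices with fixed momentum parameters.
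- We prove two converses. The first extends the symmetry criterion of [3] to all additive noise laws with a finite moment. The second shows that momentum can drive Adam uphill under perfectly symmetric noise if the law is discontinuous.

## 2 Related Work

**Convergence of Adam.** AMSGrad [2] and ADOPT [11] avoid the bias by changing the update. For Adam itself, [6–8] let $\beta_2$ depend on the target accuracy, [5] uses large batches, and [9, 10] reach a neighborhood of the stationary points. Heavy-tailed noise with a finite mean is treated in [12, 13]. Dereich and Jentzen [14] showed that the limits of Adam are governed by a vector field obtained by freezing the iterate, and we borrow this freezing device. Error bounds for strongly convex problems, including a bias inversely proportional to the batch size, appear in [3]; see also [15]. To our knowledge, no earlier result gives exact convergence on general nonconvex objectives with fixed $\beta_1,\beta_2$, a fixed batch size and persistent noise.

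**Nonlinear Updates under Symmetric Noise.** The observation that an odd monotone nonlinearity preserves the sign of the mean under symmetric noise goes back to Polyak and Tsypkin [16]. Symmetry underlies analyses of signSGD [17], clipping [4, 18] and general memoryless nonlinearities [19]. The Berry–Esseen theorem was used for minibatch sign methods in [20]. In these methods the nonlinearity is fixed before the gradient is drawn, which is not true of Adam with momentum.

## 3 Preliminaries, Notations and Problem Setup

**Notations.** We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell_1$ norms, and set $0/0=0$. For laws on $\mathbb R$, $W_1$ is the infimum of $\mathbb E|\xi-\xi'|$ over couplings. It is attained by applying both quantile functions to one uniform variable.

**Definition 1 (Relaxed smoothness).** Let $\ell(x)=L_0+L_1\|\nabla f(x)\|$. The function $f$ is $(L_0,L_1)$-smooth if $\|\nabla f(y)-\nabla f(x)\|\le\ell(x)\|y-x\|$ whenever $\|y-x\|\le1/L_1$.

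**Definition 2 (Asymmetry).** The asymmetry of a real random variable $\xi$ is $\sup_{r\ge0}|\Pr(\xi>r)-\Pr(\xi<-r)|$.

**Remark:** Ordinary smoothness is the case $L_1=0$. The Hessian condition used in [4] implies Definition 1 up to constant factors [21]. The asymmetry is zero exactly when $\xi$ and $-\xi$ have the same law.

**Problem Setup.** We minimize $f:\mathbb R^d\to\mathbb R$ from a fixed point $x_1$, using gradients $g_t=\nabla f(x_t)+\xi_t$. Given the history $\mathcal F_{t-1}$, the $j$-th coordinate of $\xi_t$ has law $\nu_{x_t,j}$.

**Assumption 1.**

- (i) $f$ is $(L_0,L_1)$-smooth and $f(x_1)-\inf f\le\Delta$.
- (ii) For some $p\in(0,2]$ and $\sigma_j,\tau\ge0$, every $\xi\sim\nu_{x,j}$ satisfies $\mathbb E|\xi|^p\le(\sigma_j+\tau|\partial_jf(x)|)^p$.
- (iii) Every $\nu_{x,j}$ has asymmetry at most $\kappa$.
- (iv) $\big(\sum_jW_1(\nu_{x,j},\nu_{y,j})^2\big)^{1/2}\le\ell(x)\|y-x\|$ whenever $\|y-x\|\le1/L_1$.

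**Remark:** Symmetric noise is the case $\kappa=0$. The coordinates may be dependent, and we assume no density, unimodality or mean. Condition (iv) holds for additive noise, whose law does not depend on $x$. It also holds for unbiased gradients $\nabla F(x;z)$ satisfying
$$\mathbb E\|\nabla F(x;z)-\nabla F(y;z)\|^2\le\ell(x)^2\|x-y\|^2\quad\text{for }\|x-y\|\le1/L_1,\tag{1}$$
as one sees by using the same $z$ at both points.

> **Algorithm 1: Adam [1].** Fix $0\le\beta_1<\sqrt{\beta_2}<1$, a stability constant $\lambda\ge0$ and deterministic steps $\eta_t>0$. Set $m_0=v_0=0$. For $t=1,2,\dots$, compute coordinatewise
> $$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,$$
> $$u_t=\frac{m_t/(1-\beta_1^t)}{\sqrt{v_t/(1-\beta_2^t)}+\lambda},\qquad x_{t+1}=x_t-\eta_tu_t.$$

Let $\bar\sigma=\sum_j(\sigma_j+\lambda)$. The letters $c,C$, with or without subscripts, denote positive constants depending only on $\beta_1,\beta_2,p,\tau$.

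## 4 Theoretical Analysis

### 4.1 Main Difficulty

Fix a coordinate $j$, drop it from the notation, and let $\mu_t=\partial_jf(x_t)$. For $s\le t$ we always write $k=t-s$. Then
$$u_t=\sum_{s\le t}a_{t,s}\frac{g_s}{R_t+\lambda},\quad R_t^2=\sum_{s\le t}b_{t,s}g_s^2,\quad a_{t,s}=\frac{(1-\beta_1)\beta_1^k}{1-\beta_1^t},\quad b_{t,s}=\frac{(1-\beta_2)\beta_2^k}{1-\beta_2^t}.$$
With $\rho=\beta_1/\sqrt{\beta_2}<1$, the weights satisfy
$$1-\beta_1\le a_{t,t}\le1,\qquad(1-\beta_2)\beta_2^k\le b_{t,s}\le\beta_2^k,\qquad\frac{a_{t,s}}{\sqrt{b_{t,s}}}\le\frac{\rho^k}{\sqrt{1-\beta_2}}.\tag{2}$$
In particular $|u_t|\le U:=(1-\rho)^{-1}(1-\beta_2)^{-1/2}$.

Taking $b=b_{t,s}$ and $A=(R_t^2-bg_s^2)^{1/2}$, we have $g_s/(R_t+\lambda)=\psi_{A,\lambda}(g_s)$, where
$$\psi_{A,\lambda}(y)=\frac{y}{\sqrt{A^2+by^2}+\lambda}.\tag{3}$$
This function is odd, nondecreasing and bounded by $b^{-1/2}$, so it acts as a truncation. Three obstacles remain:

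1. For $s<t$, the level $A$ contains later gradients, whose laws depend on $g_s$.
2. When $A$ and $\lambda$ are small, $\psi$ is nearly a sign function. It is then unstable under perturbation and may carry no signal.
3. Under heavy tails, $R_t$ may have infinite mean and is correlated with $\mu_t$.

### 4.2 A Lemma for Softly Truncated Random Variables

The following is our counterpart of [4, Lemma 1].

**Lemma 1.** Let $\xi$ have asymmetry at most $\kappa$, and let $\psi$ be odd and nondecreasing with $|\psi|\le M$. For every $\mu\in\mathbb R$,
$$|\mathbb E\psi(\mu+\xi)-\Lambda\mu|\le\kappa M,\qquad\text{where }\Lambda=\frac{\mathbb E[\psi(\xi+\mu)-\psi(\xi-\mu)]}{2\mu}\ge0.$$

For symmetric noise, coordinatewise truncation therefore multiplies the gradient by a nonnegative diagonal matrix and adds no bias. The proof is in Appendix A.

### 4.3 Main Results

**Theorem 1.** Suppose Assumption 1 holds, the steps are nonincreasing, and $\kappa+dL_1\eta_1\le c$. Then for every $T$,
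$$\sum_{t=1}^T\eta_t\,\mathbb E\frac{\|\nabla f(x_t)\|_1^2}{\bar\sigma+\|\nabla f(x_t)\|_1}\le C\Big(\Delta+dL_0\sum_{t=1}^T\eta_t^2+\bar\sigma\sum_{t=1}^T\eta_t(\kappa+dL_1\eta_t)^2\Big).$$

**Corollary 1.** Suppose Assumption 1 holds.

- (a) Let $0<\epsilon\le\bar\sigma$ and $\kappa\le c_0\epsilon/\bar\sigma$. With the constant step $\eta=\frac{c_0}{d\bar\sigma}\min\{\epsilon^2/L_0,\epsilon/L_1\}$, we have $\frac1T\sum_{t\le T}\mathbb E\|\nabla f(x_t)\|_1\le\epsilon$ for all
$$T\ge Cd\Delta\bar\sigma^2\left(L_0\epsilon^{-4}+L_1\epsilon^{-3}\right).$$
- (b) Let $\kappa=0$ and take steps as in Theorem 1 with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. Then $\nabla f(x_t)\to0$ almost surely.

**Corollary 2 (Skewed noise).** Suppose Assumption 1(i) holds and $\nabla F(x;z)$ is unbiased and satisfies (1). Suppose its noise coordinates obey $\mathbb E\xi_j^2\le s_j^2$ and $\mathbb E|\xi_j|^3\le M(\mathbb E\xi_j^2)^{3/2}$ at every $x$, with $M\ge1$. Let $\bar s=\sum_js_j>0$. For small $\epsilon$, take batch size $B=\lceil CM\bar s/\epsilon\rceil$ and any $\lambda\le\bar s/(d\sqrt B)$. Then Adam attains the guarantee of Corollary 1(a) with $O\big(d\Delta\bar s^2(L_0\epsilon^{-4}+L_1\epsilon^{-3})+B\big)$ samples.

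**Remark:** Under symmetric noise, only the step size depends on $\epsilon$. The order $\epsilon^{-4}$ is that of SGD under finite variance, with no logarithmic factor and no dependence on $1/\lambda$. For fixed $p,\tau$ and $\beta_2\ge\max\{\beta_1,1/2\}$, the constants in the proof are polynomial in $1/(1-\beta_2)$.

### 4.4 Sketch of the Proof of Theorem 1

We measure progress relative to Adam's actual denominator:
$$q_t=\frac{\mu_t^2}{R_t+\lambda+|\mu_t|},\qquad Q_t=\sum_jq_{t,j}.$$
We also set $\gamma=\max\{\rho,\beta_2^{p/8}\}<1$ and
$$\delta_s=d\eta_s\ell(x_s),\qquad D_j(x,y)=|\partial_jf(x)-\partial_jf(y)|+W_1(\nu_{x,j},\nu_{y,j}).$$
The following lemmas assume the hypotheses of Theorem 1 and are proved in Appendix B.

First, bounded updates give a deterministic drift bound. Such a bound compares machines in [4]. Here it compares times within Adam's memory.

**Lemma 2.** For $s\le r\le t$, we have $\|D(x_s,x_r)\|_1\le\sqrt d\,\|D(x_s,x_r)\|\le2Uk\gamma^{-k/2}\delta_s$.

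Second, the newest gradient makes progress. The previous gradient is nearly an independent copy of it, and often sets the truncation at a high enough level. This replaces unimodality.

**Lemma 3.** For $t\ge2$,
$$\mathbb E\frac{\mu_tg_t}{R_t+\lambda}\ge c_1\mathbb Eq_t-C\,\mathbb E\big[\kappa|\mu_{t-1}|+D_j(x_{t-1},x_t)\big].$$

Third, the older gradients undo little of this progress. In the analysis we raise $\lambda$ by $\theta|\mu_s|$, which makes the truncation stable. We then replace the later gradients by frozen copies and apply Lemma 1.

**Lemma 4.** For $s<t$, $b=b_{t,s}$ and any $\theta\in(0,1]$,
$$\mathbb E\frac{\mu_tg_s}{R_t+\lambda}\ge-\frac1{\sqrt b}\,\mathbb E\Big[2\min\Big\{1,\frac\theta{\sqrt b}\Big\}q_t+\kappa|\mu_s|+\frac4\theta\sum_{r=s+1}^tD_j(x_s,x_r)\Big].$$

Finally, we remove the random denominator. Let $h(y)=y^2/(\bar\sigma+y)$.

**Lemma 5.** $\sum_{t\le T}\eta_t\mathbb Eh(\|\nabla f(x_t)\|_1)\le C\sum_{t\le T}\eta_t\mathbb E[Q_t+\delta_t]$.

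**Combining the lemmas.** For a small constant $\theta$, the losses in Lemma 4 consume at most half the gain in Lemma 3. The descent inequality then bounds $\sum_t\eta_t\mathbb EQ_t$, and Lemma 5 gives the theorem.

## 5 Necessity of the Assumptions

Let $f_\alpha(x)=\alpha\sqrt{1+x_{(1)}^2}$, where $x_{(1)}$ is the first coordinate. This function is convex, smooth and bounded below. We say that Adam *diverges* on $f_\alpha$ if
$$\mathbb Ef_\alpha(x_t)\to\infty\qquad\text{and}\qquad\liminf_t\Pr\big(\|\nabla f_\alpha(x_t)\|\ge\alpha/2\big)>0.$$

**Theorem 2 (Symmetry is necessary).** Fix $0\le\beta_1<\sqrt{\beta_2}<1$ and $d=1$. Let the noise be i.i.d., with a finite moment of some positive order, and not symmetric about zero. For every $\lambda>0$ outside a set with no accumulation point in $(0,\infty)$, there is $\alpha>0$ such that Adam diverges on $f_\alpha$ for every step sequence with $\sum\eta_t=\infty$.

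**Remark:** Together with Corollary 1(b), this gives an exact criterion for additive noise with a finite moment. Adam with $\eta_t=1/t$ satisfies $\nabla f(x_t)\to0$ almost surely, for all $\lambda>0$ and all $f$ bounded below with Lipschitz gradient, **if and only if** every coordinate of the noise is symmetric.

**Theorem 3 (Symmetry alone is not sufficient).** Fix $0<\beta_1<\sqrt{\beta_2}<1$, $\lambda\ge0$ and $d=2$. There is $\alpha>0$ such that, for every step sequence with $\sum\eta_t=\infty$, some family of uniformly bounded symmetric noise laws makes Adam diverge on $f_\alpha$.

Thus Assumption 1(iv) cannot be deleted when momentum is present. Both theorems are proved in Appendix D.

## 6 Conclusion

Under symmetric noise with a Lipschitz law, Adam converges on nonconvex problems for every fixed $\beta_1<\sqrt{\beta_2}$. For additive noise, symmetry is also necessary. Our constants grow as $\beta_2\to1$, so the result complements analyses that tune $\beta_2$. We do not prove that $\epsilon^{-4}$ is optimal under symmetric noise, and we have not measured the asymmetry of gradient noise in real training runs.

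## References

[1] D. Kingma, J. Ba. Adam: A method for stochastic optimization. ICLR 2015.

[2] S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR 2018.

[3] S. Dereich, T. Do, A. Jentzen, P. von Wurstemberger. Adam symmetry theorem: characterization of the convergence of the stochastic Adam optimizer. Preprint, 2025.

[4] M. Liu, Z. Zhuang, Y. Lei, C. Liao. A communication-efficient distributed gradient clipping algorithm for training deep neural networks. NeurIPS 2022.

[5] M. Zaheer et al. Adaptive methods for nonconvex optimization. NeurIPS 2018.

[6] A. Défossez, L. Bottou, F. Bach, N. Usunier. A simple convergence proof of Adam and Adagrad. TMLR 2022.

[7] H. Li, A. Rakhlin, A. Jadbabaie. Convergence of Adam under relaxed assumptions. NeurIPS 2023.

[8] B. Wang et al. Closing the gap between the upper bound and lower bound of Adam's iteration complexity. NeurIPS 2023.

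[9] Y. Zhang et al. Adam can converge without any modification on update rules. NeurIPS 2022.

[10] Y. Zhang, B. Li, C. Chen, Z.-Q. Luo, R. Sun. Adam converges without any modification on update rules. arXiv:2603.02092.

[11] S. Taniguchi et al. ADOPT: Modified Adam can converge with any $\beta_2$ with the optimal rate. NeurIPS 2024.

[12] Z. Liu. Adam converges in nonsmooth nonconvex optimization. arXiv:2606.22326.

[13] Y. Pang. The convergence behavior of Adam under heavy-tailed noise. arXiv:2607.27383.

[14] S. Dereich, A. Jentzen. Convergence rates for the Adam optimizer. Preprint, 2024.

[15] S. Dereich, T. Do, A. Jentzen. Uniform a priori bounds and error analysis for the Adam stochastic gradient descent optimization method. arXiv:2603.18899.

[16] B. Polyak, Ya. Tsypkin. Adaptive estimation algorithms: convergence, optimality, stability. Automation and Remote Control, 1979.

[17] J. Bernstein et al. signSGD with majority vote is communication efficient and fault tolerant. ICLR 2019.

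[18] X. Chen, Z. S. Wu, M. Hong. Understanding gradient clipping in private SGD: A geometric perspective. NeurIPS 2020.

[19] D. Jakovetić et al. Nonlinear gradient mappings and stochastic optimization: A general framework with applications to heavy-tail noise. SIAM J. Optim., 2023.

[20] M. Safaryan, P. Richtárik. Stochastic sign descent methods: New algorithms and better theory. ICML 2021.

[21] B. Zhang, J. Jin, C. Fang, L. Wang. Improved analysis of clipping algorithms for non-convex optimization. NeurIPS 2020.

[22] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Section XVI.5.

## Appendix A: Proof of Lemma 1

By Definition 2 and a limit, $|\Pr(\xi\in J)-\Pr(-\xi\in J)|\le\kappa$ for every open or closed half-line $J\subset(0,\infty)$. Taking differences of half-lines gives
$$|\Pr(\xi\in J)-\Pr(-\xi\in J)|\le2\kappa\quad\text{for every interval }J\subset[0,\infty).\tag{4}$$

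Let $o(y)=\frac12[\psi(y+\mu)+\psi(y-\mu)]$, so that $\mathbb E\psi(\mu+\xi)=\Lambda\mu+\mathbb Eo(\xi)$. The function $o$ is odd, nondecreasing and bounded by $M$. For $z>0$, the set $\{o>z\}$ is empty or a half-line in $(0,\infty)$, and $\{o<-z\}$ is its reflection. Hence
$$|\mathbb Eo(\xi)|=\Big|\int_0^M\big[\Pr(o(\xi)>z)-\Pr(o(\xi)<-z)\big]dz\Big|\le\kappa M.$$
Monotonicity of $\psi$ gives $\Lambda\ge0$. ∎

## Appendix B: Proof of Theorem 1

Each $x_t$ lies in a deterministic bounded set, so $f(x_t)$ and $\nabla f(x_t)$ are bounded random variables. We use three facts.

**Fact 1.** For $w\ge0$, the map $y\mapsto y^2/(w+|y|)$ is 1-Lipschitz.

**Fact 2.** Since the steps are nonincreasing, nonnegative sequences $w_k,z_s$ satisfy
$$\sum_{t\le T}\eta_t\sum_{s\le t}w_{t-s}z_s\le\Big(\sum_kw_k\Big)\sum_{s\le T}\eta_sz_s.$$

**Fact 3 (Frozen copies).** Fix $j$ and let $G_x$ be the quantile function of $\nu_{x,j}$. After enlarging the filtration to randomize at atoms, we can write $\xi_r=G_{x_r}(\zeta_r)$. Here $\zeta_r$ is uniform on $(0,1)$, $\mathcal F_r$-measurable and independent of $\mathcal F_{r-1}$. For $r>s$, define $\xi_r^{(s)}=G_{x_s}(\zeta_r)$. Given $\mathcal F_{s-1}$, the variables $\xi_s,\xi_{s+1}^{(s)},\xi_{s+2}^{(s)},\dots$ are i.i.d. Since the quantile coupling attains $W_1$,
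$$\mathbb E\big[|\mu_r-\mu_s|+|\xi_r-\xi_r^{(s)}|\ \big|\ \mathcal F_{r-1}\big]=D_j(x_s,x_r).\tag{5}$$

### B.1 Proof of Lemma 2

Choose $c$ in Theorem 1 so that $L_1\eta_1U\sqrt d\le\min\{1,\gamma^{-1/2}-1\}$. Then $\|x_{i+1}-x_i\|\le\eta_iU\sqrt d\le1/L_1$. Assumption 1(i) and (iv) give
$$\ell(x_{i+1})\le\gamma^{-1/2}\ell(x_i),\qquad\|D(x_i,x_{i+1})\|\le2U\sqrt d\,\eta_i\ell(x_i).$$
Sum over $s\le i<r$, using the triangle inequality and $\eta_i\le\eta_s$. ∎

### B.2 Proof of Lemma 3

**Step 1: Applying Lemma 1.** Let $\psi=\psi_{A,\lambda}$ be as in (3) with $s=t$, so $b=b_{t,t}$ and $A$ is $\mathcal F_{t-1}$-measurable. Define
$$S=\frac{|\mu_t|}2\big[\psi(|\xi_t|+|\mu_t|)-\psi(|\xi_t|-|\mu_t|)\big]\ge0.$$
Because $\psi$ is odd, removing the absolute values does not change $S$. Lemma 1, applied given $\mathcal F_{t-1}$, yields
$$\mathbb E\frac{\mu_tg_t}{R_t+\lambda}\ge\mathbb ES-C\kappa\,\mathbb E|\mu_t|.\tag{6}$$

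Suppose $A>0$ and write $r=\sqrt{A^2+by^2}$. Then
$$\psi'(y)=\frac{A^2/r+\lambda}{(r+\lambda)^2}\ge\frac{A^2}{r^2}\cdot\frac1{r+\lambda}.$$
We have $A^2\ge\beta_2b\,g_{t-1}^2$. For $|y|\le2|g_{t-1}|$ this gives $r^2\le5A^2/\beta_2$, and hence $\psi'(y)\ge(\beta_2/5)^{3/2}/(R_t+\lambda)$. Therefore
$$S\ge(\beta_2/5)^{3/2}q_t\quad\text{whenever }|\xi_t|+|\mu_t|\le2|g_{t-1}|.\tag{7}$$
This also holds when $A=0$, since the condition then forces $\mu_t=0$.

**Step 2: Freezing one step.** Condition on $\mathcal F_{t-2}$. Let $\mu=\mu_{t-1}$ and assume $\mu\ge0$; the other case is its mirror image. Put $\xi=\xi_{t-1}$, $\xi'=\xi_t^{(t-1)}$ and
$$z=|\mu_t-\mu|+|\xi_t-\xi'|,\qquad A_0=\Big(\sum_{s\le t-2}b_{t,s}g_s^2\Big)^{1/2},\qquad\tilde q=\frac{\mu^2}{A_0+\lambda+\mu+\max\{|\xi|,|\xi'|\}}.$$

If $z>\mu/2$, then $q_t\le|\mu_t|\le3z$ and $\tilde q\le\mu\le2z$.

If $z\le\mu/2$, then $\mu/2\le\mu_t\le3\mu/2$, $|g_{t-1}-\xi|=\mu$ and $|g_t-\xi'|\le3\mu/2$. By (2), $R_t$ is within a constant factor of $A_0+|g_{t-1}|+|g_t|$. So $c\tilde q\le q_t\le C\tilde q$. If moreover $\xi\ge|\xi'|$, then
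$$|\xi_t|+|\mu_t|\le\xi+3\mu/2\le2|g_{t-1}|,$$
and (7) applies.

In all cases, then,
$$S\ge c\,\tilde q\,\mathbf 1\{\xi\ge|\xi'|\}-Cz,\qquad q_t\le C\tilde q+3z.\tag{8}$$

**Step 3: Exchangeability.** Expectations in this step are conditional on $\mathcal F_{t-2}$. Let
$$\chi(y)=\frac{\mu^2\,\mathbf 1\{y\ge|\xi'|\}}{A_0+\lambda+\mu+|y|},$$
so that $\chi(\pm\xi)=\tilde q\,\mathbf 1\{\pm\xi\ge|\xi'|\}$. Since $\xi,\xi'$ are i.i.d. and $\tilde q$ is symmetric in them,
$$\mathbb E[\chi(\xi)+\chi(-\xi)]\ge\mathbb E\big[\tilde q\,\mathbf 1\{|\xi|\ge|\xi'|\}\big]\ge\tfrac12\mathbb E\tilde q.$$
For fixed $\xi'$, we have $0\le\chi\le\mu$, and the superlevel sets of $\chi$ are intervals in $[0,\infty)$. By (4), $|\mathbb E\chi(\xi)-\mathbb E\chi(-\xi)|\le2\kappa\mu$. Thus $\mathbb E\chi(\xi)\ge\frac14\mathbb E\tilde q-\kappa\mu$.

Combine this with (8) and take full expectations to get $\mathbb ES\ge c_1\mathbb Eq_t-C\,\mathbb E[\kappa|\mu_{t-1}|+z]$. The lemma follows from (5), (6) and $|\mu_t|\le|\mu_{t-1}|+z$. ∎

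### B.3 Proof of Lemma 4

Condition on $\mathcal F_{s-1}$ and let $\mu=\mu_s$. Replacing $\mu_t$ by $\mu$ on the left side costs at most $b^{-1/2}|\mu_t-\mu|$. If $\mu=0$ we are done. By mirror symmetry, assume $\mu>0$. It remains to bound $\mathbb E[\mu\,\psi_{A,\lambda}(g_s)]$ from below, with $A$ as in (3).

**Step 1: An odd minorant.** Let $y=\operatorname{sign}(\xi_s)(\mu+|\xi_s|)$, with $\operatorname{sign}(0)=0$. Then $y\le g_s$, so
$$\psi_{A,\lambda}(g_s)\ge\psi_{A,\lambda}(y)$$
on every sample path. When $y=0$, the differences in Steps 2 and 3 vanish. Otherwise $|y|\ge\max\{\mu,|g_s|\}$, and so
$$R':=\sqrt{A^2+by^2}\ge\max\{R_t,\sqrt b\,\mu\}.$$

**Step 2: Raising the stability constant.** Let $\lambda'=\lambda+\theta\mu$. Since $b,\theta\le1$,
$$R'+\lambda'\ge\tfrac12\max\{\sqrt b,\theta\}(R_t+\lambda+\mu).$$
Using $|y|\le R'/\sqrt b$ and then Fact 1,
$$\mu\,|\psi_{A,\lambda}(y)-\psi_{A,\lambda'}(y)|=\frac{|y|}{R'+\lambda}\cdot\frac{\theta\mu^2}{R'+\lambda'}\le\frac2{\sqrt b}\min\Big\{1,\frac\theta{\sqrt b}\Big\}\big(q_t+|\mu_t-\mu|\big).$$

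**Step 3: Freezing the future.** Define $\tilde A$ like $A$, with $g_r$ replaced by $\tilde g_r=\mu+\xi_r^{(s)}$ for $s<r\le t$. Then $|A-\tilde A|\le\sum_{r=s+1}^t|g_r-\tilde g_r|$. The map $A\mapsto\sqrt{A^2+by^2}$ is 1-Lipschitz, so
$$\mu\,|\psi_{A,\lambda'}(y)-\psi_{\tilde A,\lambda'}(y)|\le\frac{\mu|y|\,|A-\tilde A|}{(R'+\lambda')\lambda'}\le\frac1{\theta\sqrt b}\sum_{r=s+1}^t|g_r-\tilde g_r|.$$

**Step 4: Cancellation.** By Fact 3, $\tilde A$ is independent of $\xi_s$ given $\mathcal F_{s-1}$. For fixed $\tilde A$, the quantity $\psi_{\tilde A,\lambda'}(y)$ is an odd nondecreasing function of $\xi_s$ bounded by $b^{-1/2}$. Lemma 1 with zero shift gives
$$\mathbb E\big[\mu\,\psi_{\tilde A,\lambda'}(y)\mid\mathcal F_{s-1}\big]\ge-\kappa\mu/\sqrt b.$$

Add the errors and apply (5). The terms $|\mu_t-\mu|\le D_j(x_s,x_t)$ have total coefficient at most $3/\sqrt b\le3/(\theta\sqrt b)$, which gives the stated bound. ∎

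### B.4 Proof of Lemma 5

Let $\phi_j(y)=y^2/(\sigma_j+\lambda+|y|)$ and $\Phi_t=\sum_j\phi_j(\partial_jf(x_t))$. By Cauchy–Schwarz, $\Phi_t\ge h(\|\nabla f(x_t)\|_1)$.

Set $K=(2/(1-\gamma^2))^{1/p}$ and define the events
$$E_{t,s,j}=\big\{|\xi_s|>K(\sigma_j+\tau|\mu_s|)\beta_2^{-k/4}\big\}.$$
Markov's inequality gives $\Pr(E_{t,s,j}\mid\mathcal F_{s-1})\le K^{-p}\beta_2^{kp/4}\le K^{-p}\gamma^{2k}$.

Let $e_t=\sum_{s\le t}\gamma^k|\mu_s-\mu_t|$. Suppose no $E_{t,s,j}$ with $s\le t$ occurs. Since $\beta_2^{1/4}\le\gamma$,
$$R_t\le\sum_{s\le t}\beta_2^{k/2}|g_s|\le K(1+\tau)\sum_{s\le t}\gamma^k(\sigma_j+|\mu_s|)\le C(\sigma_j+|\mu_t|+e_t).$$
Consequently,
$$Cq_t\ge\frac{\mu_t^2}{\sigma_j+\lambda+|\mu_t|+e_t}\ge\phi_j(\mu_t)-e_t.$$
On the remaining events we use Fact 1. Altogether,
$$\phi_j(\mu_t)\le Cq_t+e_t+\sum_{s\le t}\mathbf 1_{E_{t,s,j}}\big(\phi_j(\mu_s)+D_j(x_s,x_t)\big).\tag{9}$$

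By Cauchy–Schwarz, Lemma 2 and Jensen's inequality,
$$\mathbb E\Big[\sum_j\mathbf 1_{E_{t,s,j}}D_j(x_s,x_t)\ \Big|\ \mathcal F_{s-1}\Big]\le\sqrt{d\gamma^{2k}}\cdot\frac{2Uk\gamma^{-k/2}\delta_s}{\sqrt d}=2Uk\gamma^{k/2}\delta_s.$$
Lemma 2 also bounds the sum of $e_t$ over coordinates by $\sum_s2Uk\gamma^{k/2}\delta_s$. Since $\mu_s$ is $\mathcal F_{s-1}$-measurable, summing (9) over $j$ gives
$$\mathbb E\Phi_t\le C\,\mathbb EQ_t+\sum_{s\le t}K^{-p}\gamma^{2k}\,\mathbb E\Phi_s+4U\sum_{s\le t}k\gamma^{k/2}\,\mathbb E\delta_s.$$
Multiply by $\eta_t$, sum over $t$ and apply Fact 2. As $\sum_{k\ge0}K^{-p}\gamma^{2k}=1/2$, the middle term is absorbed into the left side. ∎

### B.5 Main Proof of Theorem 1

By dominated convergence, we can fix $\theta\in(0,1]$, depending only on $\beta_1,\beta_2$, such that
$$\sum_{k\ge1}\frac{2\rho^k}{\sqrt{1-\beta_2}}\min\Big\{1,\frac\theta{\sqrt{(1-\beta_2)\beta_2^k}}\Big\}\le\frac{(1-\beta_1)c_1}2.$$
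Write $y_t=\|\nabla f(x_t)\|_1$. Multiply Lemmas 3 and 4 by the weights $a_{t,s}$ and sum over $s$ and $j$. By (2) and Lemma 2, for $t\ge2$,
$$\mathbb E\langle\nabla f(x_t),u_t\rangle\ge\frac{(1-\beta_1)c_1}2\,\mathbb EQ_t-C\sum_{s<t}k^2\gamma^{k/2}\,\mathbb E[\kappa y_s+\delta_s].\tag{10}$$

Integrating Definition 1 along the step gives
$$f(x_{t+1})\le f(x_t)-\eta_t\langle\nabla f(x_t),u_t\rangle+\tfrac12U^2\eta_t\delta_t.\tag{11}$$
The same argument for the point $x_1-\eta_1\operatorname{sign}\nabla f(x_1)$ gives $\eta_1y_1\le\Delta+\frac12\eta_1\delta_1$. This handles $t=1$, because $Q_1\le y_1$ and $|\langle\nabla f(x_1),u_1\rangle|\le y_1$.

Sum (11), and apply (10) and Fact 2:
$$\sum_{t\le T}\eta_t\mathbb EQ_t\le C\Big(\Delta+\sum_{t\le T}\eta_t\mathbb E[\kappa y_t+\delta_t]\Big).$$
Since $\delta_t\le d\eta_t(L_0+L_1y_t)$, Lemma 5 yields
$$\sum_{t\le T}\eta_t\mathbb Eh(y_t)\le C_1\Big(\Delta+dL_0\sum_{t\le T}\eta_t^2+\sum_{t\le T}\eta_t(\kappa+dL_1\eta_t)\mathbb Ey_t\Big).\tag{12}$$

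For $z\in[0,1]$, we have $h(y)\ge2zy-z^2(\bar\sigma+y)\ge zy-z^2\bar\sigma$. Take $z_t=2C_1(\kappa+dL_1\eta_t)$, which is at most one if $c$ is small enough. Then
$$C_1(\kappa+dL_1\eta_t)y_t\le\tfrac12h(y_t)+\tfrac12z_t^2\bar\sigma.$$
Substituting into (12) and rearranging proves the theorem. ∎

## Appendix C: Proofs of the Corollaries

**Corollary 1(a).** The function $h$ is convex and increasing on $[0,\infty)$. For small $c_0$ and the stated $T$, Jensen's inequality and Theorem 1 give
$$h\Big(\frac1T\sum_t\mathbb Ey_t\Big)\le C\Big(\frac\Delta{\eta T}+dL_0\eta+\bar\sigma(\kappa+dL_1\eta)^2\Big)\le\frac{\epsilon^2}{2\bar\sigma}\le h(\epsilon).\qquad∎$$

**Corollary 1(b).** Theorem 1 gives $\sum_t\eta_th(y_t)<\infty$ almost surely, so $\liminf y_t=0$. Smoothness gives $|y_{t+1}-y_t|\le Ud\eta_t(L_0+L_1y_t)$.

Fix $a>0$ and let $w_t=\max\{y_t,a\}$. For large $t$, the bound $y_t\le a/2$ implies $w_{t+1}=w_t$. For $y_t>a/2$, the ratio $(L_0+L_1y_t)/h(y_t)$ is bounded, so $|w_{t+1}-w_t|$ is at most a fixed multiple of $\eta_th(y_t)$. Hence $w_t$ converges, and its limit must be $a$. Thus $\limsup y_t\le a$ for every $a>0$. ∎

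**Corollary 2.** The Berry–Esseen theorem [22] states that the average of $B$ i.i.d. centered variables with $\mathbb E|\xi|^3\le M(\mathbb E\xi^2)^{3/2}$ is within Kolmogorov distance $3M/\sqrt B$ of the centered Gaussian with the same variance. So the minibatch noise satisfies Assumption 1 with $p=2$, $\tau=0$, $\sigma_j=s_j/\sqrt B$ and $\kappa=6M/\sqrt B$. Condition (iv) follows from (1).

We have $\bar s/\sqrt B\le\bar\sigma\le2\bar s/\sqrt B$. Therefore $\kappa\bar\sigma\le12M\bar s/B\le c_0\epsilon$, and $\epsilon\le\bar\sigma$ for small $\epsilon$. Apply Corollary 1(a) and multiply the number of iterations by $B$. ∎

## Appendix D: Proofs of Theorems 2 and 3

Consider the first coordinate. Let $u_t^0$ and $R_t^0$ be the values of $u_t$ and $R_t$ when every $g_s$ is replaced by $\xi_s$.

**Lemma 6.** Suppose there are $\omega,w>0$ such that $R_t^0+\lambda\ge\omega$ always, and either $\mathbb Eu_t^0\le-2w$ for all large $t$ or $\mathbb Eu_t^0\ge2w$ for all large $t$. If $\alpha=w\omega/(1+U)$ and $\sum\eta_t=\infty$, then Adam diverges on $f_\alpha$.

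*Proof.* We have $|g_s-\xi_s|\le\alpha$, and both families of weights sum to one. So the numerator and denominator of $u_t$ each differ from those of $u_t^0$ by at most $\alpha$. Hence $|u_t-u_t^0|\le(1+U)\alpha/\omega=w$.

Take the first case; the second is its mirror image. Let $H_t=\sum_{s<t}\eta_s$ and $Y_t=(x_t-x_1)/H_t$ in the first coordinate. Then $|Y_t|\le U$ and $\liminf\mathbb EY_t\ge w$. It follows that $\liminf\Pr(Y_t\ge w/2)\ge w/(2U)$. Both claims follow because $H_t\to\infty$. ∎

### D.1 Proof of Theorem 2

We may assume the finite moment has order $p\le2$. For i.i.d. copies $\xi_0,\xi_1,\dots$ of the noise, let
$$m=(1-\beta_1)\sum_{k\ge0}\beta_1^k\xi_k,\qquad v=(1-\beta_2)\sum_{k\ge0}\beta_2^k\xi_k^2.$$
Subadditivity gives $\mathbb Ev^{p/2}<\infty$, so $v$ is finite almost surely. The series for $m$ then converges absolutely, with $|m|\le U\sqrt v$. By time reversal and bounded convergence,
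$$\mathbb Eu_t^0\to V(\lambda):=\mathbb E\frac m{\sqrt v+\lambda}.$$
Lemma 6 applies with $\omega=\lambda$ whenever $V(\lambda)\ne0$. The function $V$ is holomorphic on $\operatorname{Re}\lambda>0$. It therefore suffices to show that $V\equiv0$ forces symmetry.

By Fubini's theorem, $V$ is the Laplace transform of the continuous function $z\mapsto\mathbb E[me^{-z\sqrt v}]$ on $(0,\infty)$. If $V\equiv0$, this function vanishes. The finite signed measure $J\mapsto\mathbb E[me^{-\sqrt v}\mathbf 1\{\sqrt v\in J\}]$ then has zero Laplace transform, so it is zero. Integrating the bounded function $r\mapsto e^{r-zr^2}$ against it gives $\mathbb E[me^{-zv}]=0$ for every $z>0$.

Define
$$\chi(z)=\frac{\mathbb E[\xi e^{-z\xi^2}]}{\mathbb E[e^{-z\xi^2}]},\qquad P(z)=\sum_{k\ge0}\beta_1^k\chi(\beta_2^kz).$$
By independence,
$$0=\mathbb E[me^{-zv}]=(1-\beta_1)\,\mathbb E[e^{-zv}]\,P\big((1-\beta_2)z\big).$$
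Exchanging sum and expectation is valid because $\beta_1^k|\xi_k|e^{-zv}\le\rho^k/\sqrt{z(1-\beta_2)}$. Thus $P\equiv0$, and
$$\chi(z)=P(z)-\beta_1P(\beta_2z)=0\quad\text{for all }z>0.$$

Let $\nu$ and $\check\nu$ be the laws of $\xi$ and $-\xi$. We have shown that $\int_0^\infty re^{-zr^2}(\nu-\check\nu)(dr)=0$ for all $z>0$. Uniqueness of Laplace transforms in the variable $r^2$ gives $\nu=\check\nu$ on $(0,\infty)$. So the noise is symmetric. ∎

### D.2 Proof of Theorem 3

**Step 1: Symmetric noise with a drift.** Let $\varepsilon_t$ be independent uniform signs. In the first coordinate, take $\xi_t=r_t\varepsilon_t$. Here $r_1=1$, while $r_{t+1}=2$ if $\varepsilon_t=1$ and $r_{t+1}=1$ otherwise. Then $1\le R_t^0\le2$.

Consider the terms $\mathbb E[r_s\varepsilon_s/(R_t^0+\lambda)]$. The term $s=t$ is zero. For $s<t$, changing $\varepsilon_s$ from $-1$ to $1$ leaves $r_s$ unchanged and increases $(R_t^0)^2$ by $3b_{t,s+1}$. So the term is at most $-3b_{t,s+1}/(8(2+\lambda)^2)$. Keeping only $s=t-1$, we obtain
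$$\mathbb Eu_t^0\le-\frac{3\beta_1(1-\beta_1)(1-\beta_2)}{8(2+\lambda)^2}\qquad(t\ge2).$$
Lemma 6 applies with $\omega=1$.

**Step 2: Making the law a function of the iterate.** The second coordinate has zero gradient, and we use it to record the history. Give it noise $w_t\varepsilon_t$, where $w_t\in(0,1)$ depends on $(\varepsilon_1,\dots,\varepsilon_{t-1})$. Process the finite sign sequences in order of length. For each, choose $w_t$ so that its two extensions lead to second coordinates different from each other and from the finitely many already assigned.

At the empty sequence, any choice works. At a later sequence, the next second coordinate has the form
$$x-\eta_t\frac{M+ay}{\sqrt{A^2+by^2}+\lambda},\qquad y=\pm w_t,$$
with $x,M$ fixed and $a,b,A>0$. This function of $y$ is real analytic and takes different values at $w_t$ and $-w_t$. It is therefore nonconstant, and each assigned value excludes only finitely many $y\in[-1,1]$. A valid choice exists.

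Now $x_t$ determines the sign history. At each of the countably many reachable points, define the noise as a uniform sign times the corresponding vector $(r_t,w_t)$. Set it to zero elsewhere. These laws are symmetric and uniformly bounded, and they generate the process of Step 1. ∎
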